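# A short proof of the convergence rate of simplified U-nets for inverse problems with unknown operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Del Álamo stated a convergence rate for simplified U-nets that are trained by empirical risk minimization to invert an unknown smoothing operator. We give a short and elementary proof of this rate. The trained network is compared with one whose hidden layers compute the identity, and its generalization error is controlled by one finite partition of the parameters. No chaining or thresholding theory is needed. The statement itself requires a correction: the original definition bounds the Euclidean norms of the filters, whereas the original proof uses this as a bound on their operator norms. Under the operator norm constraint we prove the stated inequality. Under the Euclidean constraint we prove it for a capped loss, and hence in probability, and we show by an example that it is false without a cap.

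## 1. Introduction

Let $T$ be a bounded linear operator on $L^2(\mathbb R^d)$ and let $\mathbb M\subset\mathbb R^d$ be a bounded set. The problem is to estimate a function $f$ from the white noise observation

$$dY(x)=Tf(x)\,dx+\sigma\,dW(x),\qquad x\in\mathbb M. \tag{1}$$

The function $f$ is drawn, independently of $W$, from a distribution $\Pi$ on the Hölder ball

$$\mathcal C_L^s=\{f\in C^s(\mathbb R^d):\ \operatorname{supp}f\subseteq[0,1]^d,\ \|f\|_{C^s}\le L\}.$$

Neither $T$ nor $\Pi$ is known. In their place one has $N$ independent copies $(Y_i,f_i)$ of the pair $(Y,f)$.

Del Álamo [6] proposed to choose a network $\hat F$ that approximately minimizes $\sum_i\|F(Y_i)-f_i\|_{L^2}^2$ over a class of simplified U-nets (SU-nets), a variant of the architecture in [16]. For $\beta$-smoothing operators of norm at most $C_{\mathcal T}$, Theorem 1 of [6] asserts that

$$\mathbb E\|\hat F(Y)-f\|_{L^2}^2\le C\,C_{\mathcal T}^2L^2\rho_{N,\sigma},\qquad
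\rho_{N,\sigma}:=\max\Big\{\sigma^{\frac{4s}{2s+2\beta+d}},\ N^{-\frac{s}{2s+2\beta+3d/2}}(\log N)^3\Big\}. \tag{2}$$

Our purpose is to give a simple proof of (2).

The assertion cannot be proved exactly as printed. Definition 5 of [6] requires $\|\gamma\|_{\ell^2}\le1$ of each filter $\gamma$. Propositions 10 and 11 of [6] then use that convolution with $\gamma$ has operator norm at most one, which does not follow. Theorem 2 below shows that the difference matters: in the class as printed, the expected loss of an exact minimizer can tend to infinity.

We therefore treat both readings of the constraint. With operator norms, (2) holds as it stands. With Euclidean norms, it holds once the loss is capped at $C_{\mathcal T}^2L^2\sqrt N$. One argument gives both results.

### *1.1. Earlier work on unknown operators*

Efromovich and Koltchinskii [8] learn the operator from noisy images of an orthonormal system. Cavalier and Hengartner [3] observe its singular values with noise, and Hoffmann and Reiß [10] observe a random perturbation of the whole operator. The setting of [6] differs in that the training functions are simply a sample from $\Pi$. The inversion there rests on Donoho's vaguelettes [7], as it does here. We know of no other proof of (2), and of no earlier correction.

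### *1.2. Why a short proof is possible*

Two observations remove most of the work.

First, a linear projection estimator already attains the first rate in (2). The hidden layers of the comparison network therefore only have to pass on their input, and filters with a single nonzero entry do this.

Second, (2) allows a constant factor, so it is enough to bound the risk by a multiple of the training error. For a finite class $\mathcal G$ and a loss in $[0,B]$, this costs a term of order $B\log|\mathcal G|/N$. The factor $1/N$, in place of $1/\sqrt N$, leaves room for very rough estimates everywhere else.

### *1.3. Literature on risk bounds for neural networks*

The tools we use are known. That a leading constant larger than one allows a remainder of order $1/N$ is the principle of nonexact oracle inequalities; see [9] and Lecué and Mendelson [11]. Truncation of an unbounded loss is reviewed by Alquier [1].

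Covering a class of networks through its Lipschitz dependence on the weights is also standard, see for instance [17]. The closest argument to ours is that of Long and Sedghi [12]. Following [2], they combine such a covering with a relative error bound, for convolutional networks with bounded inputs and bounded loss. Ratti [14] gives covering and chaining bounds for learned reconstruction methods, and Reinhardt, Wang and Zech [15] analyze empirical risk minimization over classes of operators.

Our comparison network is the lazy wavelet transform of Sweldens [18]. The Fourier estimate for its bias follows de Boor, DeVore and Ron [5]. Apart from textbook properties of Daubechies wavelets [4, 13], everything we need from these sources is proved below.

### *1.4. Contributions*

The main contribution is the proof. The argument in [6] uses risk bounds for wavelet thresholding under correlated noise, the entropy integral, the entropy of Sobolev balls, and a perturbation analysis in seven cases. We replace these by a bias–variance decomposition, the inequality $e^{-t}\le1-t/2$ on $[0,1]$, and one telescoping estimate. No result of [6] is used.

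The second contribution is the counterexample, which shows that a correction of the statement is unavoidable.

### *1.5. Organization of the paper*

Sections 2.1 and 2.2 describe the setting, and Section 2.3 states the theorems. Section 2.4 deduces the rate from three propositions. After a brief discussion in Section 3, we prove the propositions and the counterexample in Section 4.

## 2. Results

### *2.1. Assumptions*

Throughout, $s,a_1>0$, $\beta\ge0$, $L\ge1$, $0<\sigma<1$ and $N\ge2$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm of an array. Constants denoted by $C$, and those implied by $\lesssim$, depend only on $s,\beta,d,a_1$ and $\mathbb M$.

For a depth $J\ge1$ we use the parameters of [6, Assumption 3], with $R$ rounded to an integer:

$$r=\max\{s,J,d/2+1\},\quad R=\lceil r+\beta\rceil,\quad S=(12R+1)^d,\quad \kappa_\tau=\sigma2^{J\beta}\log N,\quad K=2^{J\beta}/a_1 .$$

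Let $\varphi$ be the tensor product Daubechies scaling function whose wavelets have $M=6R+1$ vanishing moments. Its support lies in $[0,2M-1]^d$. Note that $r,R,M\lesssim J$.

Let $(\varphi_\lambda)$ be the associated orthonormal basis of $L^2(\mathbb R^d)$, and let $|\lambda|\ge0$ denote the level of $\varphi_\lambda$. The integer translates of $\varphi$ have level zero. As in [6, equation (10)], Sobolev norms are defined by

$$\|g\|_{H^t}^2=\sum_\lambda4^{t|\lambda|}\langle g,\varphi_\lambda\rangle^2 .$$

Put $\Gamma_j=\{0,\dots,2^j-1\}^d$ and $\phi_k=2^{Jd/2}\varphi(2^J\cdot-k)$ for $k\in\mathbb Z^d$. The $\phi_k$ are orthonormal. Each is a combination of basis functions of level below $J$, so $\|\phi_k\|_{H^t}\le2^{Jt}$ for $t\ge0$.

**Assumption 1** (Operator). The operator $T$ satisfies the following conditions.

1. It commutes with translations and has norm at most $C_{\mathcal T}$.
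2. We have $a_1\|g\|_{H^{t-\beta}}\le\|T^*g\|_{H^t}$ for $g\in L^2$ and $t\in\{0,\beta,r+\beta\}$.
3. For each $k\in\Gamma_J$ there is a vaguelette $\psi_k\in L^2$, supported in $\mathbb M$, with $T^*\psi_k=\phi_k$.

These conditions are contained in Definition 1 and Assumption 1 of [6]. We abbreviate

$$n=2^{Jd},\qquad A=C_{\mathcal T}L,\qquad\nu=2\beta+3d/2 .$$

The second condition with $g=\varphi$ and $t=0$ gives $C_{\mathcal T}\ge a_1$. Hence $\sigma\le1\le L\lesssim A$.

### *2.2. Formalization of SU-nets*

A tensor of level $j$ is an array indexed by $\Gamma_j$. It is read as zero at every other index, including non-integer ones. A filter is an array indexed by a fixed window of $S$ points of $\mathbb Z^d$. Any window containing $\{-R,\dots,0\}^d$ will do, for instance $\{-12R,\dots,0\}^d$ or $\{-6R,\dots,6R\}^d$. The convolutions

$$(\gamma*_\downarrow z)_k=\sum_l\gamma_lz_{2k-l},\qquad(\gamma*_\uparrow z)_k=\sum_l\gamma_lz_{(k+l)/2}$$

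lower and raise the level by one, respectively. Soft thresholding, $\eta_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$, acts entrywise. For $g\in L^2$ let

$$X(g)=\Big(\int_{\mathbb M}g(x-2^{-J}k)\,dY(x)\Big)_{k\in\Gamma_J}.$$

**Definition 1** (SU-net). An SU-net with input filter $\psi$ starts from $s^{(J)}=X(\psi)$. For $0\le j<J$ and $e\in\{0,1\}^d\setminus\{0\}$, its contracting path computes

$$s^{(j)}=\alpha^{(j)}*_\downarrow s^{(j+1)},\qquad d^{(j),e}=\beta^{(j),e}*_\downarrow s^{(j+1)}.$$

Its expanding path computes

$$\bar s^{(0)}=s^{(0)},\qquad\bar s^{(j+1)}=a^{(j)}*_\uparrow\bar s^{(j)}+\sum_eb^{(j),e}*_\uparrow\eta_{\tau_j}(d^{(j),e}).$$

The output is $F(Y)=\sum_{k\in\Gamma_J}\bar s^{(J)}_k\phi_k$. We call $U_F:s^{(J)}\mapsto\bar s^{(J)}$ the *hidden map* of $F$.

Since the $\phi_k$ are orthonormal, the last layer is an isometry.

**Definition 2** (Classes of networks). The class $\mathcal F_J$ consists of the SU-nets for which

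1. every filter $\gamma\in\{\alpha^{(j)},\beta^{(j),e},a^{(j)},b^{(j),e}\}$ satisfies $|\gamma|\le1$;
2. every threshold $\tau_j$ lies in $[0,\kappa_\tau]$;
3. $\|\psi\|\le K$, and $\psi=\mathbf 1_{\mathbb M}g$ for some $g$ with $\|g\|_{H^r}\le K2^{Jr}$.

The subclass $\mathcal F_J^{\rm op}$ consists of the networks in $\mathcal F_J$ in which every convolution has Euclidean operator norm at most one.

Thus $\mathcal F_J$ is the class defined in [6], and $\mathcal F_J^{\rm op}$ adds the property that the proofs in [6] use. The Daubechies filters employed there have this property, because their convolutions are blocks of an orthogonal transform.

**The first layer.** Given $f$, each entry of $X(g)$ is Gaussian, with mean at most $A\|g\|$ in modulus and variance at most $\sigma^2\|g\|^2$. By Minkowski's inequality, for each fixed $p\ge1$,

$$\big(\mathbb E|X(g)|^{2p}\big)^{1/p}\lesssim nA^2\|g\|^2. \tag{3}$$

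A trained input filter depends on the noise, so we need a version of $X(\psi)$ that is defined for all $\psi$ at once. Let $\Lambda$ index the basis functions whose support meets $\mathbb M$. It has $\lesssim(2^j+J)^d$ elements of level $j$, and therefore

$$\#\{\lambda\in\Lambda:|\lambda|\le j\}\lesssim2^{jd}\qquad\text{for }j\ge J. \tag{4}$$

We parametrize $\psi=\mathbf 1_{\mathbb M}\sum_{\lambda\in\Lambda}c_\lambda\varphi_\lambda$ by the sequence $c$. Writing $\|c\|_t^2=\sum_\Lambda4^{t|\lambda|}c_\lambda^2$, we have $\|c\|_r\le K2^{Jr}$. Put

$$t_0=\frac{d+1}2<r,\qquad y_\lambda=X(\mathbf 1_{\mathbb M}\varphi_\lambda),\qquad\zeta^2=\sum_{\lambda\in\Lambda}4^{-t_0|\lambda|}|y_\lambda|^2.$$

The Cauchy–Schwarz inequality, (3) and (4) give

$$\sum_{\lambda\in\Lambda}|c_\lambda y_\lambda|\le\zeta\,\|c\|_{t_0},\qquad\mathbb E\zeta^2\lesssim n^2A^2. \tag{5}$$

We take $X(\psi)=\sum_\Lambda c_\lambda y_\lambda$. For each fixed $\psi$, this series equals the stochastic integral almost surely, by (3).

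### *2.3. Main results*

Write $\ell_F=\|F(Y)-f\|^2$. For a function $u$ of the pair $(Y,f)$, let $Pu$ be its mean and $P_Nu$ its average over the training pairs.

**Definition 3** (Training). A network $\hat F\in\mathcal F$, whose parameters are measurable functions of the training data, is *$\rho$-approximately trained in $\mathcal F$* if

$$P_N\ell_{\hat F}\le\inf_{F\in\mathcal F}P_N\ell_F+\rho .$$

In [6] the tolerance $\rho$ is imposed on the sum of the losses instead of their average. That requirement implies ours.

**Theorem 1.** Let

$$J=\Big\lceil\log_2\min\big\{\sigma^{-\frac2{2s+2\beta+d}},\ \sqrt N^{\frac1{2s+2\beta+3d/2}}\big\}\Big\rceil. \tag{6}$$

There is a constant $C=C(s,\beta,d,a_1,\mathbb M)$ such that the following holds for every $T$ satisfying Assumption 1 and every distribution $\Pi$ on $\mathcal C_L^s$. Expectations are taken over the training data and an independent pair $(Y,f)$.

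(a) If $\hat F$ is $\rho_{N,\sigma}$-approximately trained in $\mathcal F_J^{\rm op}$, then

$$\mathbb E\|\hat F(Y)-f\|^2\le C\,C_{\mathcal T}^2L^2\rho_{N,\sigma}.$$

(b) If $\hat F$ is $\rho_{N,\sigma}$-approximately trained in $\mathcal F_J$, then

$$\mathbb E\min\big\{\|\hat F(Y)-f\|^2,\ C_{\mathcal T}^2L^2\sqrt N\big\}\le C\,C_{\mathcal T}^2L^2\rho_{N,\sigma}.$$

**Remark 1.** Part (b) concerns the estimator of [6] without any change. By Markov's inequality, its loss exceeds $tA^2\rho_{N,\sigma}$ with probability at most $C/t$, for $0<t\le\sqrt N/\rho_{N,\sigma}$. Moreover, the projection of $\hat F(Y)$ onto the $L^2$ ball of radius $L$ has loss at most $\min\{\ell_{\hat F},4L^2\}$. The projected output therefore satisfies (2) with no cap.

**Remark 2.** The conditions $\sigma<1$ and $N\ge2$ say exactly that the depth (6) is positive. For $L<1$, the theorem applies with $L$ replaced by $1$, and the factor $L^2$ cannot be kept as $L\to0$. Indeed, if $\Pi$ is the point mass at zero, the left side of (2) does not involve $L$, and approximate training allows it to be positive.

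The cap in (b) cannot be dropped.

**Theorem 2.** In the setting of Theorem 1, let $\Pi$ be the point mass at $f=0$, and let $\sigma=N^{-\theta}$ for a fixed $\theta>0$. There are exact minimizers $\hat F$ of the training error over $\mathcal F_J$ such that $\mathbb E\|\hat F(Y)-f\|^2\to\infty$ as $N\to\infty$.

Here $T$ may be any operator satisfying Assumption 1 with fixed constants, for example the identity with $\beta=0$.

### *2.4. Structure of the proof*

The following three propositions hold for every depth $J\ge1$.

**Proposition 1** (Oracle inequality). Let $\mathcal G\subset\mathcal F_J$ be finite. Suppose that a measurable map $F\mapsto[F]\in\mathcal G$ and a random variable $\Xi=\Xi(Y)$ satisfy, almost surely,

$$\|F(Y)-[F](Y)\|\le\Xi\qquad\text{for all }F\in\mathcal F_J. \tag{7}$$

Let $F^*$ be a fixed network, and let $\hat F\in\mathcal F_J$ satisfy $P_N\ell_{\hat F}\le P_N\ell_{F^*}+\rho$. Then for every $B>0$,

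$$\mathbb E\min\{\ell_{\hat F},B\}\le8P\ell_{F^*}+8\rho+10\,\mathbb E\Xi^2+\frac{4B\log|\mathcal G|}N .$$

**Proposition 2** (Approximation error). There is a network $F^*\in\mathcal F_J^{\rm op}$ with

$$P\ell_{F^*}\lesssim L^22^{-2Js}+\sigma^22^{J(2\beta+d)}.$$

**Proposition 3** (Entropy bound). Condition (7) can be met with

$$\mathbb E\Xi^2\lesssim A^22^{-2Js},\qquad\log|\mathcal G|\le n(2J)^C\log N .$$

*Proof of Theorem 1.* Write $\rho=\rho_{N,\sigma}$. The choice (6) gives

$$\sigma^22^{J(2\beta+d)}\lesssim2^{-2Js}\lesssim\rho,\qquad\frac{2^{J\nu}}{\sqrt N}\lesssim N^{-\frac s{2s+\nu}}\lesssim2^{-2Js}. \tag{8}$$

Take $B=A^2\sqrt N$. Since $(2J)^C\lesssim\sqrt n$, Proposition 3 gives $\log|\mathcal G|\lesssim2^{J\nu}\log N$. The network $F^*$ belongs to both classes. In both cases, the three propositions and (8) therefore yield

$$\mathbb E\min\{\ell_{\hat F},B\}\lesssim A^2\rho+A^2\,\frac{2^{J\nu}\log N}{\sqrt N}\lesssim A^2\rho. \tag{9}$$

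This proves (b).

For (a), it remains to bound the part of the loss above $B$. Fix $F\in\mathcal F_J^{\rm op}$. All tensors of the contracting path have norm at most $|X(\psi)|$, and thresholding does not increase norms. Each expanding step adds $2^d-1$ terms of at most this norm, so $\|F(Y)\|\le2^dJ\,|X(\psi)|$. By (3) with $p=2+\nu/(2s)$,

$$(P\ell_F^p)^{1/p}\lesssim L^2+J^2nA^2K^2\lesssim A^22^{J\nu}.$$

Using (8) again, we obtain

$$P(\ell_F-B)_+\le\frac{P\ell_F^p}{B^{p-1}}\lesssim A^22^{J\nu}\Big(\frac{2^{J\nu}}{\sqrt N}\Big)^{p-1}\lesssim A^22^{J\nu-2Js(p-1)}=A^22^{-2Js}\lesssim A^2\rho .$$

Apply this to $\hat F$, conditionally on the training data, and add (9). □

**Remark 3.** For measurability reasons, Remark 4 of [6] restricts the class to rational weights and a countable dense set of input filters. The proof covers this restriction. It compares $\hat F$ only with $F^*$, whose hidden weights are zeros and ones, and by (3) the risk of $F^*$ is continuous in its input filter.

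## 3. Conclusion and outlook

The proof uses little about the architecture. The hidden layers can represent the identity, they have few parameters, and the logarithm of their Lipschitz constant is $O(J\log 2J)$. The operator norm constraint serves only to remove the cap. Since the filters of $F^*$ are unit impulses, the proof also shows that (2) holds if the $\ell^2$ norm in Definition 5 of [6] is replaced by the $\ell^1$ norm.

Remark 9 of [6] suggests that the exponent of $N$ in (2) is not optimal. For the projected output of Remark 1, our propositions confirm this. Take $B=4L^2$, a depth with $2^J\asymp\min\{\sigma^{-2/(2s+2\beta+d)},N^{1/(2s+d)}\}$, and a training tolerance of at most $2^{-2Js}$. The risk is then

$$\lesssim A^2\max\Big\{\sigma^{\frac{4s}{2s+2\beta+d}},\ N^{-\frac{2s}{2s+d}}(\log N)^C\Big\}.$$

We do not address lower bounds in $N$.

## 4. Proofs

### *4.1. Proof of Proposition 1*

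Put $u_F=\min\{\ell_F,B\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, every $G\in\mathcal G$ satisfies

$$Pe^{-u_G/B}\le1-\frac{Pu_G}{2B}\le e^{-Pu_G/(2B)}.$$

By independence of the training pairs, the variable $V_G=\frac N{2B}(Pu_G-2P_Nu_G)$ has $\mathbb Ee^{V_G}\le1$. Jensen's inequality gives

$$\mathbb E\max_GV_G\le\log\sum_G\mathbb Ee^{V_G}\le\log|\mathcal G|,$$

and hence

$$\mathbb EPu_{[\hat F]}\le2\,\mathbb EP_Nu_{[\hat F]}+\frac{2B\log|\mathcal G|}N .$$

By (7) and the triangle inequality, $u_F\le2u_{[F]}+2\Xi^2$ and $u_{[F]}\le2u_F+2\Xi^2$ for all $F$. Use the first inequality at the test pair and the second at the training pairs. This gives

$$\mathbb EPu_{\hat F}\le8\,\mathbb EP_Nu_{\hat F}+10\,\mathbb E\Xi^2+\frac{4B\log|\mathcal G|}N .$$

Finally, $\mathbb EP_Nu_{\hat F}\le\mathbb EP_N\ell_{\hat F}\le P\ell_{F^*}+\rho$. □

### *4.2. Approximation properties*

*Proof of Proposition 2.* Let $\delta_l$ be the filter with a single entry $1$, at the index $l$. Choose

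$$\alpha^{(j)}=a^{(j)}=\delta_0,\qquad\beta^{(j),e}=b^{(j),e}=\delta_{-e},\qquad\tau_j=0 .$$

A contracting step then splits a tensor $z$ into its parity classes $(z_{2k+e})_k$, $e\in\{0,1\}^d$. The matching expanding step puts them back. Thus the hidden map is the identity, and all convolutions have norm at most one.

As input filter take the vaguelette $\psi_0$. It is admissible, because it is supported in $\mathbb M$ and

$$\|\psi_0\|_{H^t}\le a_1^{-1}\|\phi_0\|_{H^{t+\beta}}\le K2^{Jt}\qquad\text{for }t\in\{0,r\}.$$

This defines $F^*\in\mathcal F_J^{\rm op}$.

The operator $T^*$ is injective and commutes with translations, so $\psi_k=\psi_0(\cdot-2^{-J}k)$. Consequently

$$F^*(Y)=\sum_{k\in\Gamma_J}\Big(\langle f,\phi_k\rangle+\sigma\int\psi_k\,dW\Big)\phi_k .$$

The noise contributes $n\sigma^2\|\psi_0\|^2\le n\sigma^2K^2\lesssim\sigma^22^{J(2\beta+d)}$ to the risk. The bias is bounded by the next lemma. □

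For a fixed wavelet, the lemma is the usual Jackson inequality. We include a proof because the order $M$ grows with $J$, and the constant must not depend on it.

**Lemma 1.** Every $f\in\mathcal C_L^s$ satisfies $\big\|f-\sum_{k\in\Gamma_J}\langle f,\phi_k\rangle\phi_k\big\|^2\lesssim L^22^{-2Js}$.

*Proof.* Let $V$ be the closed span of all $\phi_k$, $k\in\mathbb Z^d$. The quantity to be bounded equals

$$\operatorname{dist}(f,V)^2+\sum_{k\notin\Gamma_J}\langle f,\phi_k\rangle^2. \tag{10}$$

Put $h=2^{-J}$. For $k\notin\Gamma_J$, the support of $\phi_k$ meets $[0,1]^d$ only within distance $2Mh$ of its boundary. This strip has volume $\lesssim Mh$. On it $|f|\lesssim L(Mh)^s$ by Taylor's formula, because $f$ vanishes outside the cube. By Bessel's inequality and $M\lesssim J$, the sum in (10) is $\lesssim L^2(Mh)^{2s+1}\lesssim L^2h^{2s}$.

For the distance, put $m=\lfloor s\rfloor+1\le M$ and $\omega(\xi)=\min\{1,|h\xi|\}^{2m}$. The $m$-th difference $\Delta_y^mf$ is bounded by $CL|y|^s$ and is supported in a set of measure at most $m+1$. Apply Plancherel's identity to it and average over $|y|\le h$. The average of $|e^{iy\cdot\xi}-1|^{2m}$ is $\gtrsim\omega(\xi)$, so

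$$\int|\hat f(\xi)|^2\omega(\xi)\,d\xi\lesssim L^2h^{2s},\qquad\text{where }\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx. \tag{11}$$

By the construction of Daubechies wavelets [4, Chapter 6], $\hat\varphi(\xi)=\prod_{i=1}^d\prod_{j\ge1}m_0(2^{-j}\xi_i)$, where

$$1-|m_0(t)|^2=\sin^{2M}(t/2)\sum_{l=0}^{M-1}\binom{M-1+l}l\cos^{2l}(t/2).$$

The sum is at most $\binom{2M-1}M\le4^M$, so $0\le1-|m_0(t)|^2\le t^{2M}$. It follows that

$$1-|\hat\varphi(\xi)|^2\le\sum_{i,j}(2^{-j}\xi_i)^{2M}\le|\xi|^{2M},$$

and hence $1-|\hat\varphi(h\xi)|^2\le\omega(\xi)$.

Now define $g$ by $\hat g=\hat f\,\mathbf 1_{\{|h\xi|\le1\}}$. By (11), $\|f-g\|^2\lesssim L^2h^{2s}$. Parseval's identity for Fourier series on $[-\pi/h,\pi/h]^d$, followed by (11), gives

$$\operatorname{dist}(g,V)^2=\|g\|^2-\sum_{k\in\mathbb Z^d}\langle g,\phi_k\rangle^2=(2\pi)^{-d}\int|\hat g(\xi)|^2\big(1-|\hat\varphi(h\xi)|^2\big)\,d\xi\lesssim L^2h^{2s}.$$

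The triangle inequality completes the proof. □

### *4.3. Entropy bound*

*Proof of Proposition 3.* Cut the real line into intervals of length $\varepsilon$. Place two networks in the same cell if their corresponding filter entries, thresholds, and coefficients $c_\lambda$ with $|\lambda|\le J+q$ lie in the same intervals. We take

$$q=\lceil C_1\log_2(2J)\rceil,\qquad\varepsilon=2^{-C_2J^2},$$

with constants $C_1,C_2$ to be chosen below. Let $\mathcal G$ contain one network from each nonempty cell, and let $[F]$ be the representative of the cell of $F$.

**Number of cells.** By (4), the number of parameters involved is at most

$$C2^{(J+q)d}+2^{d+1}JS+J\le n(2J)^C.$$

Each of them is bounded in modulus by $\max\{1,\kappa_\tau,K2^{Jr}\}\le2^{CJ^2}\log N$. Hence $\log|\mathcal G|\le n(2J)^C\log N$, with a larger $C$.

**Size of a cell.** Let $F$ and $F'$ lie in the same cell. At every stage of the hidden map, list the tensors that are still needed as one vector in $\mathbb R^n$. The hidden map is then a composition of $2J$ linear steps and one thresholding step.

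A convolution with $\gamma$ is a sum of $S$ maps of norm at most one, with coefficients $\gamma_l$. Each linear step therefore has norm at most $Q=2^dS$, and corresponding linear steps of $F$ and $F'$ differ by at most $Q\varepsilon$ in norm. The thresholding steps are 1-Lipschitz, fix the origin, and differ by at most $\sqrt n\,\varepsilon$ at every point. Replacing one step at a time gives

$$|U_F(z)-U_{F'}(z')|\le Q^{2J}\big(|z-z'|+2J\varepsilon|z|+\sqrt n\,\varepsilon\big).$$

Let $c$ and $c'$ be the coefficients of the two input filters. By (5) and $\|c\|_{t_0}\le K2^{Jr}$,

$$\|F(Y)-F'(Y)\|\le Q^{2J}\big(\|c-c'\|_{t_0}+2JK2^{Jr}\varepsilon+\sqrt n\,\varepsilon\big)(1+\zeta). \tag{12}$$

Since $r\ge d/2+1$ and $r\ge J$, we have $r-t_0\ge r/(d+2)\ge J/(d+2)$. Splitting $c-c'$ at level $J+q$ and using (4), we obtain

$$\begin{aligned}\|c-c'\|_{t_0}&\le C\varepsilon\,2^{(J+q)(d+1)}+2^{-(J+q)(r-t_0)}\,\|c-c'\|_r\\&\le C\varepsilon\,2^{(J+q)(d+1)}+2K2^{Jt_0}(2J)^{-C_1J/(d+2)}.\end{aligned}$$

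Insert this in (12). The quantities $Q^{2J}$, $K$, $2^{Jt_0}$, $2^{Js}$ and $n$ are all at most $(2J)^{CJ}$. We can therefore choose $C_1$ so that the term without $\varepsilon$ contributes at most $\frac12\,2^{-Js}n^{-1}(1+\zeta)$. With $C_1$ fixed, the other terms contribute at most $2^{CJ^2}\varepsilon(1+\zeta)$, and we choose $C_2$ to make this equally small.

Then (7) holds with $\Xi=2^{-Js}n^{-1}(1+\zeta)$, and (5) gives $\mathbb E\Xi^2\lesssim A^22^{-2Js}$. □

This completes the proof of Theorem 1.

### *4.4. Proof of Theorem 2*

We construct a network $G\in\mathcal F_J$ whose output is usually zero and occasionally very large. Here $dY=\sigma\,dW$ and $J\asymp\log N$. Let $N$ be large.

**Contracting path.** Start from the network $F^*$ of Section 4.2. Since $1=\|T^*\psi_0\|\le C_{\mathcal T}\|\psi_0\|$, we can scale its input filter down to have norm $v=\min\{1,1/C_{\mathcal T}\}$. Keep the contracting path and fix one channel $e$. The single entry of $d^{(0),e}$ is an entry of the first layer, so it equals $\sigma vZ$ with $Z$ standard normal. Set

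$$t=\sqrt{2\log N},\qquad\tau_0=\sigma vt\le\kappa_\tau .$$

**Expanding path.** Let $b^{(0),e}=\delta_0$, and set $a^{(0)}$ and all other filters $b$ to zero. With $J_0=\lceil J/2\rceil$, take

$$a^{(j)}=\delta_0\quad(1\le j<J_0),\qquad a^{(j)}=J^{-d/2}\,\mathbf 1_{\{1-J,\dots,0\}^d}\quad(J_0\le j<J).$$

All filters have Euclidean norm at most one, so the resulting network $G$ belongs to $\mathcal F_J$. Its last tensor is $\bar s^{(J)}=\sigma v\,\eta_t(Z)\,w$, where $w$ is obtained by applying the $\lfloor J/2\rfloor$ box filters to a unit entry at the origin.

A box filter sends an entry at $k$ to the $J^d$ sites $2k+\{0,\dots,J-1\}^d$, each with weight $J^{-d/2}$. After $l$ such steps, all occupied sites have coordinates between $0$ and $(2^l-1)(J-1)<2^{J_0+l}$, so nothing is lost at the boundary. Each step thus multiplies the sum of the entries by $J^{d/2}$. By the Cauchy–Schwarz inequality,

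$$|w|^2\ge2^{-Jd}J^{d\lfloor J/2\rfloor}.$$

**The minimizer.** Let $\hat F=G$ if $G(Y_i)=0$ for all $i$, and let $\hat F$ be the zero network otherwise. In both cases the training error is zero, so $\hat F$ is an exact minimizer.

Since $\Pr(|Z|>t)\le e^{-t^2/2}=1/N$, the first case has probability at least $(1-1/N)^N\ge1/4$. Also, $\Pr(|Z|>t+1)\ge N^{-2}$ for large $N$. The test observation is independent of the training data, so

$$\mathbb E\|\hat F(Y)-f\|^2\ge\tfrac14\,\sigma^2v^2|w|^2\Pr(|Z|>t+1)\ge\tfrac14\,v^2N^{-2\theta-2}\,2^{-Jd}J^{d\lfloor J/2\rfloor}.$$

The logarithm of the right side is $\frac d2J\log J-O(J)$, which tends to infinity. □
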